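\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathsf{E}}
\newcommand{\DD}{\mathsf{Var}\,}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\title[Variance of Entropy Estimators with Weak Metrics]
{A Short Proof of the Variance Bound for Nearest-neighbor Entropy Estimators with Weak Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The variance of the nearest-neighbor statistic of Timofeev and Kaltchenko is studied. Their bound $m^2(km+1)^2/(4(n+1))$ is derived in a few lines from one observation: for their weak metrics, being closer than a given distance is a union of at most $m$ equivalence relations. The proof covers every alphabet, measure and metric in their class. It dispenses with the counting claim of the original proof, which is shown to be false in general. A further short argument replaces $km+1$ by $3k+1$.
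\end{abstract}

\maketitle

\section{Introduction}

This note deals with the accuracy of nonparametric estimates of the entropy rate $h$ of a source over a finite alphabet. The mean square error of an estimate is its variance plus its squared bias. We are mainly interested in the first term, for estimates built from nearest-neighbor distances among $n+1$ independent sequences.

Such estimates go back to Grassberger~\cite{Gras89}. Timofeev~\cite{Ti06} proposed two modifications, and for one of them obtained a variance of order $O(n^{-c})$ under conditions on the source. Kaltchenko and Timofeeva~\cite{KT08} weakened these conditions for the common-prefix metric.

In order to reduce the bias, Timofeev and Kaltchenko~\cite{TK12} introduced a family of weak metrics; the choice of a metric is also studied in~\cite{Ti13}. The main theorem of~\cite{TK12} (Theorem~4.2 there) concerns the statistic $r_n^{(k,m)}$, which uses $k$-th nearest neighbors and the first $m$ letters of each sequence. It states that
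\begin{equation}\label{main}
\DD r_n^{(k,m)}\le \frac{m^2(km+1)^2}{4(n+1)}.
\end{equation}

The argument in~\cite{TK12} replaces one sample point, sorts the others by the cylinders around it, and claims that at most $km$ of them change their $k$-th neighbor distance. It then applies the method of bounded differences~\cite{McD89,Dev91}. The claim is false in general: exponentially many distances can change (Remark~\ref{gap}). We know of no other proof of~\eqref{main}. Our comparison is with the arXiv text of~\cite{TK12}, and we have seen only the abstract of~\cite{Ti13}.

Our aim is a proof of~\eqref{main} that is both complete and simpler. The idea is to fix a distance and join the sample points that are closer than it. The statistic then becomes an integral of a count of vertices, and the neighbors of each vertex lie in $m$ cliques. There is no need to rank neighbors, break ties, or match up two samples.

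Limiting the influence of a point by covering its surroundings with a few sets is the idea of Stone's cone lemma~\cite{St77}; see~\cite{CKP20} for general metric spaces. Combining it with deletion of a point and the Efron--Stein inequality is standard for Euclidean entropy estimators; see, for example,~\cite{JGH17}. The role of neighbors of degree exactly $k$ is also known for random geometric graphs~\cite[Section~3.2]{BO26}. The plan of bounding the influence of a point by $m(km+1)$ is that of~\cite{TK12}. Our contribution is Lemma~\ref{cover} and its use at each distance separately.

The note is arranged as follows.
\begin{itemize}
\item Section~\ref{Met} recalls the weak metrics and proves Lemma~\ref{cover}.
\item Section~\ref{NN} deduces~\eqref{main} as Theorem~\ref{Dr}. The proof of the main theorem ends there. The rest of the section gives the counterexample and a stronger bound.
\item Section~\ref{Est} turns to the entropy estimator itself.
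\end{itemize}

\section{Notation and Definitions}\label{Not}

Let $A$ be a finite alphabet and $\Omega=A^{\mathbb N}$. For $a\in A$ and $\bx\in\Omega$, we write $a\bx$ for the letter $a$ followed by $\bx$. Logarithms are natural unless a base is shown. The symbol $\max^{(k)}$ denotes the $k$-th largest entry of a list, counted with multiplicity.

For a graph $G$, we write $G-i$ for $G$ with the vertex $i$ deleted. A \emph{clique} is a set of pairwise adjacent vertices.

The only outside result in the proof of~\eqref{main} is the Efron--Stein inequality, in the form given in~\cite[Theorem~3.1]{BLM13}. Let $Z,Z_0,\dots,Z_n$ be square-integrable functions of independent variables $\bxi_0,\dots,\bxi_n$, where $Z_i$ does not involve $\bxi_i$. Then
\begin{equation}\label{ES}
\DD Z\le\sum_{i=0}^n \EE (Z-Z_i)^2 .
\end{equation}

\medskip
\noindent{\bf Problem Statement:}
Given independent random points $\bxi_0,\dots,\bxi_n$ of $\Omega$, bound the variance of their nearest-neighbor statistic. In~\cite{TK12} the points have a common shift-invariant ergodic law. Our variance bounds use only their independence.

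\section{Metrics on Sequence Spaces}\label{Met}

Fix a nondecreasing function $\lambda:[0,\infty)\to[0,1]$ with $\lambda(0)=0$. The truncated weak metric of~\cite{TK12} is $\rho^{(m)}=e^{-\alpha^{(m)}}$, where $\alpha^{(0)}=0$ and
\begin{equation}\label{alpha}
\alpha^{(m)}(a\bx,b\by)=
\begin{cases}
1+\alpha^{(m-1)}(\bx,\by), & a=b,\\
\lambda\bigl(\alpha^{(m-1)}(\bx,\by)\bigr), & a\ne b.
\end{cases}
\end{equation}
The function $\alpha^{(m)}$ is symmetric and takes finitely many values, all in $[0,m]$.

\begin{lemma}\label{cover}
For every $t\ge0$, the relation $\alpha^{(m)}>t$ on $\Omega$ is a union of at most $m$ equivalence relations.
\end{lemma}

\begin{proof}
For $m=0$ the relation is empty. For $m\ge1$, put $u=\alpha^{(m-1)}(\bx,\by)$. Let $s$ be the largest number with $\lambda(s)\le t$ among $0$ and the values of $\alpha^{(m-1)}$, so that $\lambda(u)>t$ exactly when $u>s$. By~\eqref{alpha},
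\[
\alpha^{(m)}(a\bx,b\by)>t
\iff
\begin{cases}
a=b\ \text{ and }\ u>t-1, & \text{if } t\ge1,\\
a=b\ \text{ or }\ u>s, & \text{if } t<1.
\end{cases}
\]
By induction, the condition on $u$ is a union of at most $m-1$ equivalence relations. The first case intersects each of them with the equivalence relation $a=b$. The second case adds that relation to the list.
\end{proof}

\section{Nearest-neighbor statistics}\label{NN}

Let $1\le k\le n$ and $m\ge1$, and write $\alpha_{ij}=\alpha^{(m)}(\bxi_i,\bxi_j)$. The statistic of~\cite{TK12} is
\begin{equation}\label{def_r}
r_n^{(k,m)}=\frac{S}{n+1},\qquad
S=\sum_{j=0}^n \max_{i:\,i\ne j}{}^{(k)}\,\alpha_{ij}.
\end{equation}

\begin{theorem}\label{Dr}
For any independent points $\bxi_0,\dots,\bxi_n$,
\[
\DD r_n^{(k,m)}\le \frac{m^2(km+1)^2}{4(n+1)}.
\]
\end{theorem}

\begin{proof}
Let $G_t$ be the graph on $\{0,\dots,n\}$ that joins $i\ne j$ when $\alpha_{ij}>t$. Let $N(G)$ count the vertices of degree at least $k$ in a graph $G$. The $j$-th term of $S$ exceeds $t$ exactly when $j$ has degree at least $k$ in $G_t$. Hence
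\[
S=\int_0^m N(G_t)\,dt,\qquad\text{and}\qquad
S_i:=\int_0^m N(G_t-i)\,dt\quad\text{does not involve }\bxi_i .
\]
Deleting $i$ removes from the count only $i$ and its neighbors of degree exactly $k$. By Lemma~\ref{cover}, the neighbors of $i$ lie in at most $m$ cliques containing $i$, namely its equivalence classes. A clique with a vertex of degree $k$ has at most $k+1$ vertices, and here one of them is $i$. So $i$ has at most $km$ neighbors of degree $k$, and integration gives
\begin{equation}\label{diff}
0\le S-S_i\le c:=m(km+1).
\end{equation}
Now~\eqref{ES} with $Z_i=S_i+c/2$ yields $\DD S\le (n+1)c^2/4$. Divide by $(n+1)^2$.
\end{proof}

The tail bound stated in~\cite{TK12} also follows.

\begin{corollary}\label{con}
For every $\delta>0$,
\[
P\bigl\{|r_n^{(k,m)}-\EE r_n^{(k,m)}|>\delta\bigr\}
\le 2\exp\left(-\frac{2(n+1)\delta^2}{m^2(km+1)^2}\right).
\]
\end{corollary}

\begin{proof}
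McDiarmid's inequality~\cite{McD89} states that if a function of $n+1$ independent variables changes by at most $d$ when any one variable is changed, then it deviates from its mean by more than $\delta$ with probability at most $2e^{-2\delta^2/((n+1)d^2)}$. By~\eqref{diff}, $S$ stays in $[S_i,S_i+c]$ as $\bxi_i$ varies, so we may take $d=c/(n+1)$.
\end{proof}

\begin{remark}\label{gap}
It is asserted in~\cite{TK12} that replacing one point changes at most $km$ of the other terms of $S$. Here is a counterexample.

Take $k=1$, $m\ge4$ and any strictly increasing $\lambda$. Then $\alpha^{(m)}(\bx,\by)$ is a strictly increasing function of the agreement set $\{l\le m: x_l=y_l\}$, ordered by inclusion. Indeed, both branches of~\eqref{alpha} are strictly increasing, and $\lambda(u)<1+u$.

For each $T\subset\{1,\dots,m\}$ of size $\lfloor m/2\rfloor$, take a separate letter $a_T\ne0$. Let $\bx_T$ equal $0$ on $T$ and $a_T$ elsewhere. The sample consists of all the $\bx_T$ and the point $\boldsymbol 0=(0,0,\dots)$. The agreement set of $\bx_T$ with $\boldsymbol 0$ is $T$, while with any other $\bx_{T'}$ it is $T\cap T'\subsetneq T$. So replacing $\boldsymbol 0$ by a constant sequence in a new letter strictly decreases the terms of all $\binom{m}{\lfloor m/2\rfloor}>m$ points $\bx_T$.
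\end{remark}

The same graphs give a bound that is stronger than~\eqref{main} for $m>3$.

\begin{proposition}\label{better}
For any independent points $\bxi_0,\dots,\bxi_n$,
\[
\DD r_n^{(k,m)}\le \frac{m^2(3k+1)^2}{4(n+1)}.
\]
\end{proposition}

\begin{proof}
Let $P_{i,t}$ be the set of neighbors of $i$ that have degree $k$ in $G_t$. Then $S-S_i=U_i+V_i$, where
\begin{align*}
U_i&=\int_0^m\Bigl(\mathbf 1\{\deg_{G_t} i\ge k\}
+\#\{j\in P_{i,t}:\alpha_{ij}>t+1\}\Bigr)\,dt,\\
V_i&=\int_0^m\#\{j\in P_{i,t}:\alpha_{ij}\le t+1\}\,dt .
\end{align*}

If $\ell$ is the length of the common prefix of two points, capped at $m$, then $\ell\le\alpha^{(m)}\le\ell+1$ by~\eqref{alpha}. So each $\bxi_j$ with $\alpha_{ij}>t+1$ shares a prefix longer than $t$ with $\bxi_i$, and these $j$ form a single clique with $i$ in $G_t$. As before, at most $k$ of them belong to $P_{i,t}$. Hence $0\le U_i\le(k+1)m$.

Next fix $j$. Its neighborhoods in the graphs $G_t$ are nested, so those of size $k$ all coincide. Thus $j$ contributes to $V_i$ for at most $k$ indices $i$. Each contribution is at most $1$, since it requires $\alpha_{ij}-1\le t<\alpha_{ij}$. Therefore $\sum_iV_i\le k(n+1)$. We also have $V_i\le km^2$, because $|P_{i,t}|\le km$. The usual self-bounding estimate~\cite[Section~3.3]{BLM13} gives
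\[
\sum_iV_i^2\le\max_iV_i\cdot\sum_iV_i\le k^2m^2(n+1).
\]

By the triangle inequality in $\mathbb R^{n+1}$,
\[
\sum_i\Bigl(S-S_i-\frac{(k+1)m}{2}\Bigr)^2
\le(n+1)\Bigl(\frac{(k+1)m}{2}+km\Bigr)^2 .
\]
Apply~\eqref{ES} with $Z_i=S_i+(k+1)m/2$ and divide by $(n+1)^2$.
\end{proof}

\begin{remark}\label{sharp}
For fixed $k$, the order $m^2/n$ is the best possible among bounds valid for all alphabets and all ergodic sources. On $A=\{0,\dots,q\}$, let $\pi(0)=1/2$ and $\pi(a)=1/(2q)$ for $a\neq0$. Take the stationary Markov chain that repeats its letter with probability $1-1/q$ and otherwise redraws it from $\pi$.

Let $q\to\infty$ with $k,m,n$ fixed. With probability tending to one, each sample point starts with $m$ equal letters, and no two points start with the same nonzero letter. So the bounded variable $S$ converges in law to $mB\,\mathbf 1\{B>k\}$, where $B$ is binomial with parameters $n+1$ and $1/2$. The limiting variance of $r_n^{(k,m)}$ is thus $(1+o(1))\,m^2/(4n)$ as $n\to\infty$.
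\end{remark}

\section{Entropy Estimator}\label{Est}

For $k<n$, the estimator of $1/h$ used in~\cite{TK12} is
\[
\eta_n^{(k,m)}=k\bigl(r_n^{(k,m)}-r_n^{(k+1,m)}\bigr).
\]
The standard deviation of a difference is at most the sum of the two standard deviations. Proposition~\ref{better} therefore gives the following bound.

\begin{proposition}\label{Deta}
We have
\[
\DD\eta_n^{(k,m)}\le\frac{k^2m^2(6k+5)^2}{4(n+1)}.
\]
\end{proposition}

For $k,m=O(\log n)$ this is $O(n^{-1}\log^6n)$, in place of the $O(n^{-1}\log^8n)$ stated in~\cite{TK12}.

The bias computation of~\cite{TK12} can also be shortened. The exponential law in the next proof is already found there. We only replace the subsequent integration by the classical lack-of-memory argument.

\begin{proposition}[\cite{TK12}]\label{symBer}
Let the points have the symmetric Bernoulli law, let $\beta=1/|A|<1$, and let $\lambda(t)=\log_\beta(\beta+(1-\beta)\beta^t)$. With $\alpha^{(\infty)}=\lim_m\alpha^{(m)}$, we have
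\[
\EE\eta_n^{(k,\infty)}=1/\log|A|=1/h .
\]
\end{proposition}

\begin{proof}
In terms of $w=\beta^{\alpha}$, the branches of~\eqref{alpha} are $w\mapsto\beta w$ and $w\mapsto\beta+(1-\beta)w$. Thus $\beta^{\alpha^{(m)}}$ is the right endpoint of the interval obtained from $[0,1]$ by $m$ successive cuts in the ratio $\beta:(1-\beta)$, keeping the left part when the current letters agree and the right part otherwise. With one point fixed and the other random, each interval has probability equal to its length. So $\beta^{\alpha^{(\infty)}}$ is uniform on $[0,1]$.

Given $\bxi_j$, the $n$ values $\alpha^{(\infty)}(\bxi_i,\bxi_j)$, $i\ne j$, are therefore independent exponential variables of rate $h=\log|A|$. By lack of memory, the gap between the $k$-th and $(k+1)$-th largest is distributed as the minimum of $k$ such variables. Its mean is $1/(kh)$.
\end{proof}

\section{Conclusion}

The variance bound of Timofeev and Kaltchenko holds with their constant for all of their weak metrics. Its proof needs only a two-case induction, a count of vertices in cliques, and the Efron--Stein inequality. For fixed $k$, the same method lowers the bound from order $m^4/n$ to the optimal order $m^2/n$. We have not determined the best dependence on $k$.

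\end{document}
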